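# ON THE FRACTIONALITY OF AN OPTIMAL SOLUTION TO GENERALIZED PLUPERFECT AND IDEAL SYSTEMS

Claude

*Autonomous unpublished manuscript*

Let $A$ be a nonnegative integer matrix with $m$ rows, none of them zero. Suppose that $k$ times the optimal value of $\min\{\sum_j x_j \mid Ax\ge b,\ x\ge 0\}$ is an integer for every integer $b$. For $k=1$, Chandrasekaran and Tamir proved that the lexicomaximal optimal solutions are integral. We prove a theorem for all $k$ which contains theirs. With $L=\operatorname{lcm}(1,\dots,k)$, there is a $1/D$-integral optimal solution for every multiple $D$ of $L$ with $D\ge k^3Lm^3$. For all $b$ outside finitely many hyperplanes there is a $1/L$-integral one. The earlier bounds on the denominator were exponential. For integer matrices of arbitrary sign with a strictly feasible dual, we also determine exactly when all lexicomaximal optimal solutions are integral.

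*Perfect graphs, ideal matrices, total dual integrality, dyadic solutions*

---

For an $m\times n$ integer matrix $A$ and an integer vector $c$, consider the program

$$f(b)=\min\{cx \mid Ax\ge b,\ x\ge 0\}. \tag{1}$$

An integer vector $b$ is *admissible* if (1) has an optimal solution. The pair $(A,c)$ is *integral* if $f(b)$ is an integer for every admissible $b$. By a theorem of Edmonds and Giles [7], this happens exactly when all vertices of

$$P=\{y \mid yA\le c,\ y\ge 0\}$$

are integer. A vector $x$ is *$1/D$-integral* if $Dx$ is integer.

Integrality of the pair does not force integer optimal solutions. If $A$ is the node-edge incidence matrix of an odd cycle and all costs equal 2, then the pair is integral, but for $b=(1,\dots,1)$ the only optimal solution is $(\frac12,\dots,\frac12)$.

For nonnegative $A$ and unit costs, the pluperfect graph theorem [8,11] does give integer optimal solutions, and Chandrasekaran and Tamir showed where to find them. Given an ordering $\Pi$ of the variables, the *$\Pi$-lexicomaximal* optimal solution is obtained by maximizing the variables one after another over the optimal set. It is always an extreme point.

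**Theorem 1** [5]. *Let $A$ be a nonnegative integer matrix without zero rows, let $c=(1,\dots,1)$, and let $(A,c)$ be integral. Then the $\Pi$-lexicomaximal optimal solution of (1) is integer for every integer $b$ and every $\Pi$.*

The consequences for the number of cliques in an optimal cover are developed in [6,15]. The corresponding property of lattice polytopes is characterized by facet width one [12,16].

Less is known when $A$ is nonnegative, the pair is integral, and the costs lie in $\{1,\dots,k\}$. The variables of cost 1 are still integer if they are maximized first [5, Lemma 2]. For the other variables, the closest work is that of Guenin and Tunçel [10, Corollary 3.4 and Remark 3.5]. They obtain an optimal solution whose denominators have no prime factor larger than $k$, but they do not bound the powers of these primes. The general bound of Abdi, Cornuéjols, Guenin and Tunçel [1] for dyadic solutions, that is, solutions whose denominators are powers of 2, is exponential in the number of variables. Cramer's rule gives a bound exponential in $m$. We will see that the lexicomaximal solution itself can have denominator $2^{m/2}$ when $k=2$.

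Our main result, Theorem 7, extends Theorem 1 to these costs with a denominator that is cubic in $m$ for fixed $k$. Put $L=\operatorname{lcm}(1,\dots,k)$. Every multiple of $L$ that is at least $k^3Lm^3$ is a common denominator for some optimal solution, and the variables of cost 1 can keep their integer lexicomaximal values. Outside finitely many hyperplanes of right-hand sides, the denominator $L$ suffices for some optimal solution, and this is best possible. No bound on subdeterminants is assumed. For $k\ge2$ we do not claim that the solutions are extreme points.

The proofs depend only on the edges of $P$, so they also apply to matrices with negative entries when $P$ is strictly feasible. In that setting we first characterize the pairs for which the conclusion of Theorem 1 holds. After the main theorem we give a polynomial procedure, some examples, and an application to ideal matrices.

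We assume throughout that $A$ and $c$ are integer and that

$$\text{some } y>0 \text{ satisfies } yA<c. \tag{2}$$

This is automatic when $c>0$. Let $a_1,\dots,a_n$ be the columns of $A$, and put $a_{n+i}=-e_i$ and $c_{n+i}=0$ for $i=1,\dots,m$. With surplus variables, the constraints of (1) read $\sum_j x_ja_j=b$, $x\ge0$, and $P=\{y\mid ya_j\le c_j,\ j=1,\dots,n+m\}$.

Let $y$ be a vertex of $P$, and let $J(y)$ be the set of constraints tight at $y$. Let $d^1,\dots,d^N$ be the primitive integer directions of the edges, bounded or not, that leave $y$. Define

$$\sigma(b)=(-d^1b,\dots,-d^Nb).$$

By (2) the directions span $\mathbb R^m$, so $\sigma$ is injective. For $j\in J(y)$ the vector $\sigma(a_j)$ is nonnegative and integer, and by (2) it is nonzero. We call its components *steps* of constraint $j$. They are closely related to the gaps of the braces in [10]. A column of $A$ is a *unit column* if its steps, at all vertices where it is tight, are 0 or 1.

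By Farkas' lemma,

$$\operatorname{cone}\{a_j\mid j\in J(y)\}=\{b\mid \sigma(b)\ge0\}. \tag{3}$$

This cone consists of those $b$ for which $y$ is dual optimal. For such $b$, the optimal solutions of (1) are exactly the representations of $b$ as a nonnegative combination of the $a_j$, $j\in J(y)$. In particular, the optimal set is bounded.

Our first lemma carries the argument of [5, Lemma 2] over to unit columns.

**Lemma 2.** *Let $b$ be admissible, and let $K$ be an ordered set of unit columns. Let $z_j$, $j\in K$, be the values obtained by maximizing these variables in turn over the optimal set, and put $z_j=0$ for $j\notin K$. Then $z$ is integer and $b'=b-Az$ is admissible. The optimal solutions for $b$ that agree with $z$ on $K$ are exactly the vectors $z+x'$ with $x'$ optimal for $b'$.*

**Proof.** Let $y$ be a dual optimal vertex and let $j$ be the first index in $K$. If $j\notin J(y)$, then $z_j=0$. Otherwise, for $\mu\ge0$, some optimal solution has $x_j\ge\mu$ if and only if $b-\mu a_j$ lies in the cone (3). Hence

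$$z_j=\min\{\sigma_t(b)/\sigma_t(a_j)\mid \sigma_t(a_j)>0\}. \tag{4}$$

For a unit column this is an integer.

In both cases $b-z_ja_j$ is an integer vector in the cone (3). By the maximality of $z_j$, all its optimal solutions have $j$-th component zero. Adding $z_j$ to that component gives exactly the optimal solutions for $b$ with $x_j=z_j$. Now repeat the argument with $b-z_ja_j$ and the next index. ∎

**Theorem 3.** *Under assumption (2) the following are equivalent.*

(a) *For every admissible $b$ and every $\Pi$, the $\Pi$-lexicomaximal optimal solution of (1) is integer.*

(b) *The pair $(A,c)$ is integral and every column of $A$ is a unit column.*

(c) *The polyhedra $P$ and $P_j=\{y\in P\mid ya_j\le c_j-1\}$, $j=1,\dots,n$, have only integer vertices.*

**Proof.** Each statement implies that $P$ has integer vertices, so we assume this. By Lemma 2, (b) implies (a).

Suppose that (b) holds, and let $y'$ be a vertex of $P_j$ which is not a vertex of $P$. Then $y'$ has slack 1 in constraint $j$, and it lies inside an edge of $P$ along which this slack is not constant. In the direction of decreasing slack, the edge ends at a vertex $y$. The slack at $y$ is an integer smaller than 1, so it is zero. The step of column $j$ along this edge is then 1. Hence $y'=y+d$, where $d$ is the primitive direction of the edge, and (c) follows.

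Suppose now that (b) fails, so that $s=\sigma_t(a_j)\ge2$ for some column $j$ tight at a vertex $y$. Since $P$ has integer vertices, $y+d^t\in P$. Therefore $y+d^t/s$ is a noninteger vertex of $P_j$, and (c) fails.

To see that (a) fails, let $g$ be the sum of those $a_l$, $l\in J(y)$, with $\sigma_t(a_l)=0$. These constraints define the $t$-th edge, so $\sigma_t(g)=0$ and $\sigma_u(g)>0$ for $u\ne t$. Since $d^t$ is primitive, some integer $b$ has $\sigma_t(b)=1$. After adding a large multiple of $g$ to $b$, we also have $\sigma_u(b)\ge\sigma_u(a_j)$ for all $u\neq t$. Then $b$ is admissible. Formula (4), which is valid for any tight column, shows that the largest optimal value of $x_j$ is $1/s$. ∎

Condition (c), when imposed on all constraints, is called *resilience* in [10]. There it is shown to imply total dual integrality for nondegenerate full-dimensional systems [10, Theorem 1.5]. For the systems considered here, Theorem 3 shows that this implication holds without nondegeneracy.

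When steps larger than 1 occur, each use of (4) may multiply the denominator. The next two lemmas avoid this growth.

For a finite set $V$ of nonnegative integer vectors, let $\mathbb ZV$ be the set of its integer combinations and $\mathbb NV$ the set of its nonnegative integer combinations. Call $V$ *full* if every nonnegative vector in its linear span $\operatorname{lin}V$ belongs to $\operatorname{cone}V$. By (3), the set $\{\sigma(a_j)\mid j\in J(y)\}$ is full.

If $V$ is full, then so is $V_i=\{v\in V\mid v_i=0\}$, because a nonnegative combination with $i$-th component zero uses only members of $V_i$. Call the coordinate $i$ *essential* if $\operatorname{rank}V_i=\operatorname{rank}V-1$. In that case $\operatorname{lin}V_i=\{u\in\operatorname{lin}V\mid u_i=0\}$. For full $V$ the essential coordinates define the facets of $\operatorname{cone}V$, so

$$\operatorname{cone}V=\{u\in\operatorname{lin}V\mid u_i\ge0\text{ for all essential } i\}. \tag{5}$$

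**Lemma 4.** *Let $V$ be full, and suppose that every nonzero component of every member of $V$ divides $L$. Then $Lu\in\mathbb ZV$ for every integer vector $u\in\operatorname{lin}V$.*

**Proof.** Fix a prime $p$, and let $\nu$ be the $p$-adic valuation, with $\nu(0)=\infty$. We claim that every rational $q\in\operatorname{lin}V$ with $\nu(q_i)\ge\nu(L)$ for all $i$ is a combination of members of $V$ with rational coefficients of nonnegative valuation. We use induction on the rank, the case of rank zero being trivial.

The cone (5) contains no line. Deleting the inessential coordinates is therefore injective on $\operatorname{lin}V$, and by (5) it leaves a full set. So we may assume that all coordinates are essential.

Choose $w\in V$ and a coordinate $i$ with $w_i\ne0$ so that $\nu(w_i)$ is as small as possible. Put $\alpha=q_i/w_i$. Since $w_i$ divides $L$, we have $\nu(\alpha)\ge0$. For every coordinate $l$,

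$$\nu(\alpha w_l)\ge\nu(\alpha w_i)=\nu(q_i)\ge\nu(L).$$

Thus all components of $q-\alpha w$ have valuation at least $\nu(L)$. This vector lies in $\operatorname{lin}V_i$, and $V_i$ is full and of smaller rank. The claim follows by induction.

Apply the claim to $q=Lu$ and clear denominators. It shows that the order of $Lu$ modulo $\mathbb ZV$ is finite and prime to $p$. Since $p$ was arbitrary, this order is 1. ∎

It is classical that an affine semigroup contains a translate of the set of all points of its lattice that lie in its cone [4, Chapter 2]. The quantitative versions of Gomory [9] and of Aliev and Henk [3] involve determinants. For a full set we can bound the translate without them.

**Lemma 5.** *Let $V$ be full and of rank $r$. Suppose that every nonzero component of every member of $V$ is at most $k$ and divides $L$. Then there is a sum $R$ of at most $k^2L(1^2+2^2+\dots+r^2)$ members of $V$, repetitions allowed, such that*

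$$R+q\in\mathbb NV\quad\text{for every nonnegative } q\in\mathbb ZV.$$

**Proof.** We use induction on $r$, taking $R=0$ when $r=0$. Let $r\ge1$. Choose an essential coordinate $i$, and put $F=V_i$. Let $w$ be a member of $V$ with the largest $i$-th component, and put

$$h=w_i,\qquad \Gamma=\mathbb ZF+\mathbb Zw,\qquad E=kL.$$

We first show that every coset of $\Gamma$ in $\mathbb ZV$ contains a sum of at most $r(E-1)$ members of $V$.

If $u\in\mathbb ZV$, then $hu-u_iw$ is an integer vector in $\operatorname{lin}F$. Lemma 4, applied to $F$, gives $hLu\in\Gamma$. As $hL\le E$, the index of $\Gamma$ in $\mathbb ZV$ is at most $E^r$.

List the members of $V$ as $v^1,v^2,\dots$. Let $\Gamma_t$ be generated by $\Gamma$ and $v^1,\dots,v^t$, with $\Gamma_0=\Gamma$, and let $n_t$ be the index of $\Gamma_{t-1}$ in $\Gamma_t$. Then $n_t\le E$ and $\prod_t n_t\le E^r$. Every coset has a representative $\sum_t\lambda_tv^t$ with integers $0\le\lambda_t<n_t$. If $E=1$, all $\lambda_t$ vanish. Otherwise write $n_t=E^{\theta_t}$, where $0\le\theta_t\le1$ and $\sum_t\theta_t\le r$. By convexity $n_t-1\le\theta_t(E-1)$. Hence $\sum_t\lambda_t\le r(E-1)$, as asserted.

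Let $W$ be the sum of $r-1$ linearly independent members of $F$. Then $W_l\ge1$ for every coordinate $l$ that does not vanish on all of $\operatorname{lin}F$. Let $R_F$ be given by the induction hypothesis for $F$, and define

$$M=rk^2L,\qquad R=R_F+M(W+w).$$

This adds $Mr=k^2Lr^2$ members to $R_F$, so $R$ has the required size.

Now let $q\in\mathbb ZV$ be nonnegative. By fullness and Carathéodory's theorem, $q$ is a nonnegative combination of at most $r$ members of $V$. The integer parts of the coefficients contribute an element of $\mathbb NV$, so we may assume that all coefficients are smaller than 1. Then $0\le q_i\le rh$. Write

$$q=s+\mu w+g, \tag{6}$$

where $s$ is a sum of at most $r(E-1)$ members of $V$, $\mu$ is an integer, and $g\in\mathbb ZF$.

The $i$-th component of (6) gives $\mu h=q_i-s_i$. By the choice of $w$ we have $0\le s_i\le r(E-1)h$. Therefore

$$-r(E-1)\le\mu\le r.$$

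In particular $M+\mu\ge0$. For every coordinate $l$,

$$g_l=q_l-s_l-\mu w_l\ge-kr(E-1)-kr=-M.$$

It follows that $g+MW$ is a nonnegative vector in $\mathbb ZF$. By induction $R_F+g+MW\in\mathbb NF$, and so

$$R+q=(R_F+g+MW)+s+(M+\mu)w\in\mathbb NV.\qquad ∎$$

We return to (1). For admissible $b$, let $J_b$ be the set of constraints of $P$ that are tight at every dual optimal solution. Let $\ell(b)$ be the least positive integer $\ell$ such that $\ell b$ is an integer combination, with arbitrary signs, of the $a_j$, $j\in J_b$. Let $\gamma(b)$ be the least positive component of $\sigma(b)$, taken over all dual optimal vertices, with $\gamma(0)=\infty$. Note that $\gamma(b)\ge1$.

**Theorem 6.** *Let $(A,c)$ be an integral pair satisfying (2). Suppose that every nonzero step of every constraint of $P$ is at most $k$ and divides $L$. Let $b$ be admissible.*

(a) *The number $\ell(b)$ divides $L$.*

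(b) *Let $D$ be a positive integer with $D\gamma(b)\ge k^3Lm^3$. Then (1) has a $1/D$-integral optimal solution if and only if $\ell(b)$ divides $D$.*

**Proof.** Fix a dual optimal vertex $y$. The edges at $y$ that lie in the dual optimal face are those with $\sigma_t(b)=0$. Hence $J_b$ consists of those $j\in J(y)$ for which $\sigma(a_j)$ vanishes wherever $\sigma(b)$ does. It follows that $V=\{\sigma(a_j)\mid j\in J_b\}$ is full and that $\sigma(b)\in\operatorname{cone}V$. By Lemma 4, $L\sigma(b)\in\mathbb ZV$. Since $\sigma$ is injective, this proves (a).

A $1/D$-integral optimal solution has $1/D$-integral surplus variables, and by complementary slackness its support lies in $J_b$. So its existence implies that $\ell(b)$ divides $D$.

Conversely, suppose that $\ell(b)$ divides $D$, and take $R$ from Lemma 5. Every component of $R$ is at most $k^3Lm^3$, and $R$ vanishes wherever $\sigma(b)$ does. Thus $D\sigma(b)-R$ is a nonnegative vector in $\mathbb ZV$, and Lemma 5 gives $D\sigma(b)\in\mathbb NV$. Hence $Db$ is a nonnegative integer combination of the $a_j$, $j\in J_b$. Dividing by $D$ gives the required optimal solution. ∎

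Theorem 6 applies, with $L=\operatorname{lcm}(1,\dots,k)$, whenever the system defining $P$ satisfies (2) and is *$1/k$-resilient* in the sense of [10]. This means that $P$ is integral, and that each constraint can be tightened by some integer $\delta\in\{1,\dots,k\}$ without losing integrality. Indeed, a step $s>\delta$ in direction $d$ at a vertex $y$ would produce the noninteger vertex $y+(\delta/s)d$.

We can now prove the extension of Theorem 1.

**Theorem 7.** *Let $A$ be a nonnegative integer matrix with $m$ rows, none of them zero. Let $c\in\{1,\dots,k\}^n$, and suppose that $f(b)$ is an integer for every integer $b$. Put $L=\operatorname{lcm}(1,\dots,k)$ and $K=\{j\mid c_j=1\}$.*

(a) *Let $b$ be integer, let $\Pi$ be an ordering that lists $K$ first, and let $D$ be a multiple of $L$ with $D\ge k^3Lm^3$. Then (1) has a $1/D$-integral optimal solution whose components in $K$ are integers and equal those of the $\Pi$-lexicomaximal optimal solution.*

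(b) *There are finitely many affine hyperplanes, depending only on $A$, $c$ and $k$, such that (1) has a $1/L$-integral optimal solution for every integer $b$ outside their union.*

**Proof.** Assumption (2) holds, every integer $b$ is admissible, and $P$ is an integral polytope contained in $[0,k]^m$.

An edge leaving a vertex $y$ in the primitive direction $d$ ends at a vertex $y'=y+\theta d$, where $\theta$ is a positive integer. The step of a constraint tight at $y$ is therefore at most its slack at $y'$. For column $j$ this slack is at most $c_j$, and for the constraint $y_i\ge0$ it is $y_i'\le k$. So Theorem 6 applies, and the columns in $K$ are unit columns.

For (a), take $z$ and $b'$ from Lemma 2. Since $\gamma(b')\ge1$, Theorem 6 gives a $1/D$-integral optimal solution $x'$ for $b'$. Then $z+x'$ has the required properties.

For (b), take the hyperplanes $\{b\mid -db=i\}$, where $d$ is a primitive edge direction of $P$ and $i$ is an integer with $1\le i<k^3m^3$. Outside their union $\gamma(b)\ge k^3m^3$, and Theorem 6 applies with $D=L$. ∎

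When $k=1$, the set $K$ contains every column, and part (a) is Theorem 1. Setting all costs equal to $k$ gives a fractional form of the pluperfect graph theorem.

**Corollary 8.** *Let $A$ and $L$ be as in Theorem 7. Suppose that, for every integer $b$, the optimal value of*

$$\min\Big\{\sum_{j=1}^n x_j \;\Big|\; Ax\ge b,\ x\ge0\Big\}$$

*is an integer multiple of $1/k$. Then for every integer $b$, and every multiple $D$ of $L$ with $D\ge k^3Lm^3$, this program has a $1/D$-integral optimal solution. For all integer $b$ outside finitely many affine hyperplanes it has a $1/L$-integral optimal solution.*

For half-integer optimal values, every even $D\ge16m^3$ will do. In particular there is a dyadic optimal solution with denominator smaller than $32m^3$.

The proof of Lemma 5 gives a procedure for finding the solution in Theorem 7(a). The map $\sigma$ is needed only in the analysis, so the edges of $P$ do not have to be listed.

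0. Compute $z$ and $b'$ of Lemma 2. Let $U_r=\{a_j\mid j\in J_{b'}\}$, where $r$ is the rank of this set.
1. For $\rho=r,\dots,1$, choose a facet of $\operatorname{cone}U_\rho$, and let $U_{\rho-1}$ consist of the members lying on it. Let $w_\rho\in U_\rho$ be farthest from the span of this facet. Let $W_\rho$ be the sum of $\rho-1$ linearly independent members of $U_{\rho-1}$, and let $M_\rho=\rho k^2L$.
2. Put $q=Db'-\sum_\rho M_\rho(W_\rho+w_\rho)$.
3. For $\rho=r,\dots,1$, find a basic nonnegative representation of $q$ by $U_\rho$. Record the integer parts of its coefficients and subtract their contribution from $q$. Write $q=s+\mu w_\rho+g$ as in (6). Record the terms of $s$ and $M_\rho+\mu$ copies of $w_\rho$. Replace $q$ by $g+M_\rho W_\rho$.
4. Divide the recorded multiplicities by $D$, and add $z$.

Steps 0 and 1 and the basic representations require only linear programming and Gaussian elimination. The indices $n_t$ and the decomposition (6) are found by solving linear Diophantine systems, which takes polynomial time [13, Chapter 5]. After the integer parts are removed, $q$ is a combination of at most $m$ of the $a_j$ with coefficients below 1, so the numbers do not accumulate from round to round. Thus, when $A$ is listed explicitly, the running time is polynomial in the encoding length of $A$, $b$, $c$ and $D$.

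The following examples show which features of Theorems 6 and 7 are necessary.

**Example 1.** The number $L$ in Theorem 7 is best possible. Let $A=\operatorname{diag}(1,\dots,k)$ and $c=(1,\dots,k)$, so that $P$ is the unit cube. Let all components of $b$ be positive and congruent to 1 modulo $L$. The unique optimal solution is $x_j=b_j/j$, and it is $1/D$-integral only if $L$ divides $D$. These vectors $b$ are not covered by finitely many hyperplanes.

**Example 2.** The lexicographic rule does not yield Corollary 8. Let $m=2p$, and let $A$ have the column

$$(v_1,\dots,v_p,\ 2-v_1,\dots,2-v_p)$$

for each $v\in\{0,1,2\}^p$. With unit costs,

$$P=\Big\{y\ge0\;\Big|\;\sum_{i=1}^p\max(y_i,y_{p+i})\le\tfrac12\Big\}.$$

Hence $f(b)=\frac12\max_i(b_i^++b_{p+i}^+)$, where $b_i^+=\max(b_i,0)$, and Corollary 8 applies with $k=2$.

Take $b=(1,\dots,1)$. For $t=1,\dots,p$, let the $t$-th variable in the ordering correspond to $v=(0,\dots,0,2,1,\dots,1)$, with the 2 in position $t$. The values $x_t=2^{-t}$, together with weight $2^{-p}$ on $v=0$, form an optimal solution. Every optimal solution satisfies $Ax=b$. So if $x_u=2^{-u}$ for all $u<t$, then row $t$ forces $x_t\le2^{-t}$. The lexicomaximal optimal solution therefore has a component equal to $2^{-m/2}$.

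**Example 3.** The threshold in Theorem 6(b) must grow at least linearly with $m$, even for $k=L=2$. For an integer $g\ge1$, take $g+2$ disjoint triangles, and join a new node $o$ to one node of each by a bridge. Let $A$ be the node-edge incidence matrix, so that $m=3g+7$, and let all costs be 2. This pair is integral [14, Chapter 64]. Put $b_o=g$, and $b_v=2g+1$ for all other nodes.

The system $Ax=b$ has a solution with value $g/(g+2)$ on each bridge and value at least $g$ on each triangle edge. Hence $y=(1,\dots,1)$ is dual optimal. Any other vertex $y'$ of $P$ has slack at least 1 on some triangle edge or on all bridges. So $f(b)-y'b\ge g$. Since $y'-y$ is a $0,\pm1$ vector, $\gamma(b)\ge g$.

The graph is connected and not bipartite, so its columns generate all integer vectors with even sum. The sum of $b$ is even, and hence $\ell(b)=1$. But an integer solution of $Ax=b$ is odd on each of the $g+2$ bridges. Since $b_o=g$, it cannot be nonnegative. Thus there is no integer optimal solution.

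**Example 4.** In the setting of Theorem 6, the denominator $D=L$ can fail for some $b$. Consider

$$\min\{2x_1+3x_2\mid -6x_1\ge-2,\ \ -6x_2\ge-1,\ \ 2x_1+3x_2\ge1,\ \ x\ge0\}.$$

The vertices of $P$ are $(0,0,0)$ and $(0,0,1)$. The edge directions are $e_1,e_2,e_3$ at the first vertex, and $e_1,e_2,-e_3,(2,3,6)$ at the second. All nonzero steps divide 6. The optimal value is 1. The only nonnegative $1/6$-integral solutions of $2x_1+3x_2=1$ are $(\frac12,0)$ and $(0,\frac13)$, and both are infeasible.

We do not know whether the threshold in Theorem 7(a) can be made independent of $m$. In particular, we have not decided whether the hypothesis of Corollary 8 with $k=2$ gives a half-integral optimal solution for every $b$.

We end with packing problems. Let $H$ be a 0–1 matrix without zero columns, and regard its columns as subsets of the rows. The matrix is *ideal* if $\{y\ge0\mid yH\ge(1,\dots,1)\}$ has only integer vertices. These vertices are then the incidence vectors of the *minimal covers*, the minimal sets of rows that meet every column.

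Seymour conjectured that the packing program of an ideal matrix always has a dyadic optimal solution [14, Section 79.3e]; see [2] for recent progress. Guenin and Tunçel proved this when every column meets every minimal cover in at most three elements [10, Theorem 1.9]. The next theorem bounds the denominator in their result, and shows that denominator 2 suffices for almost all capacities.

**Theorem 9.** *Let $H$ be an ideal matrix with $m$ rows, and let $k\ge1$. Suppose that $|S\cap C|\le k+1$ for every column $S$ and every minimal cover $C$. Let $L$ be a common multiple of the nonzero numbers $|S\cap C|-1$. Then for every integer $w\ge0$, and every multiple $D$ of $L$ with $D\ge k^3Lm^3$, the program*

$$\max\Big\{\sum_j x_j\;\Big|\;Hx\le w,\ x\ge0\Big\}$$

*has a $1/D$-integral optimal solution. For all such $w$ outside finitely many affine hyperplanes it has a $1/L$-integral optimal solution.*

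**Proof.** Put $A=-H$, $c=(-1,\dots,-1)$ and $b=-w$. The pair is integral and satisfies (2), and $b$ is admissible.

A bounded edge of $P$ leads from a minimal cover $C'$ to a minimal cover $C$, and its primitive direction is the difference of their incidence vectors. Along it, a column $S$ tight at $C'$ has step $|S\cap C|-1$, and a tight nonnegativity constraint has step 0 or 1. An unbounded edge has a unit vector as its direction, so all its steps are 0 or 1.

Thus Theorem 6 applies. It gives the first assertion because $\gamma(b)\ge1$, and the second as in the proof of Theorem 7(b). ∎

## References

[1] A. Abdi, G. Cornuéjols, B. Guenin and L. Tunçel, "Dyadic linear programming and extensions", arXiv:2309.04601 (2023).

[2] M. Alghasi, B. Guenin and L. Tunçel, "The local dyadic conjecture", arXiv:2610.29197 (2026).

[3] I. Aliev and M. Henk, "Feasibility of integer knapsacks", *SIAM Journal on Optimization* 20 (2010) 2978–2993.

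[4] W. Bruns and J. Gubeladze, *Polytopes, Rings, and K-Theory*, Springer, 2009.

[5] R. Chandrasekaran and A. Tamir, "On the integrality of an extreme solution to pluperfect graph and balanced systems", *Operations Research Letters* 3 (1984) 215–218.

[6] W. Cook, J. Fonlupt and A. Schrijver, "An integer analogue of Carathéodory's theorem", *Journal of Combinatorial Theory B* 40 (1986) 63–70.

[7] J. Edmonds and R. Giles, "A min-max relation for submodular functions on graphs", *Annals of Discrete Mathematics* 1 (1977) 185–204.

[8] D.R. Fulkerson, "Anti-blocking polyhedra", *Journal of Combinatorial Theory B* 12 (1972) 50–71.

[9] R.E. Gomory, "On the relation between integer and noninteger solutions to linear programs", *Proceedings of the National Academy of Sciences* 53 (1965) 260–265.

[10] B. Guenin and L. Tunçel, "Generalizations of total dual integrality", arXiv:2503.07925 (2025).

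[11] L. Lovász, "Normal hypergraphs and the perfect graph conjecture", *Discrete Mathematics* 2 (1972) 253–267.

[12] H. Ohsugi and T. Hibi, "Convex polytopes all of whose reverse lexicographic initial ideals are squarefree", *Proceedings of the American Mathematical Society* 129 (2001) 2541–2546.

[13] A. Schrijver, *Theory of Linear and Integer Programming*, Wiley, 1986.

[14] A. Schrijver, *Combinatorial Optimization: Polyhedra and Efficiency*, Springer, 2003.

[15] A. Sebő, "Hilbert bases, Carathéodory's theorem and combinatorial optimization", in: R. Kannan and W.R. Pulleyblank, eds., *Integer Programming and Combinatorial Optimization*, University of Waterloo Press, 1990, 431–455.

[16] S. Sullivant, "Compressed polytopes and statistical disclosure limitation", *Tohoku Mathematical Journal* 58 (2006) 433–445.
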